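# Accelerated Proximal Optimization in Wasserstein Space: A Short Proof and the Convexity It Requires

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the $O(1/t^2)$ theorem of Chang, Iyadomi and Wang for the accelerated Jordan–Kinderlehrer–Otto (JKO) scheme. Their statement assumes convexity along generalized geodesics, while their proof invokes convexity along arbitrary couplings. Under the latter hypothesis, we obtain every conclusion of the theorem from one comparison in the proximal problem, without subdifferentials, transport maps or densities. Under the former alone, we show that the theorem is false: the gap after $N$ steps can be of order $N^{-3/2}$ or larger. Changing the momentum step restores the claimed bound, with the same constant, under the weaker hypothesis.

## 1 Introduction

The JKO scheme [11] is the proximal point method on the Wasserstein space $\mathcal P_2(\mathbb R^d)$. For an objective $G$ that is convex along generalized geodesics, its gap decays as $O(1/t)$ [13]. Chang, Iyadomi and Wang [4] add Nesterov momentum, and their main result [4, Theorem 8] is

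$$G(x_t)-G(\rho^*)\le \frac{9}{2\gamma(t+2)^2}\,W_2^2(x_0,\rho^*),\qquad t\ge1. \tag{1}$$

Their proof identifies a Wasserstein subgradient at $x_{t+1}$, pulls it back through a composition of transport maps, and applies a first-order inequality twice.

That composition need not be optimal. For this reason [4, Remark 4] reads the convexity hypothesis as covering arbitrary plans, although [4, Definition 2 and Assumption 5] cover only optimal ones. The theorem thus has two readings, and we settle both.

**Our Contributions.**

- **A short proof (Section 4.1).** Under the hypothesis used in [4], we prove (1) and the accompanying Lyapunov inequality for the same algorithm. The complete argument is Appendix A.
- **A counterexample (Section 4.2).** Under Assumption 5 of [4] alone, (1) fails with any universal constant. That reading therefore admits no proof.
- **A repair (Section 4.3).** With a different momentum step, (1) holds under Assumption 5 alone.

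## 2 Related Works

**Euclidean Acceleration.** The accelerated proximal point method is due to Güler [10]; see also [2]. Applying a three-point inequality at a convex combination of the iterate and the minimizer is a classical device, used for example by Tseng [16]. Appendix A shows that it applies directly to the JKO step.

**Acceleration over Probability Measures.** Convexity along all couplings is studied in [3]. Tang, Li and Gangbo [14] accelerate gradient methods for smooth objectives by lifting to $L^2$. Ushiyama et al. [17] and Nylöf et al. [12] also handle entropy, using proximal steps among maps from a fixed reference measure. These algorithms differ from that of [4], for which we know of no other proof. Section 4.3 keeps the JKO step and uses geodesic extrapolation, as studied in [8]. Its use of the semiconcavity of $W_2^2$ has a continuous-time precedent in [5].

**Obstructions.** Di Marino, Farinelli and Naldi [6] show that entropy can be nonconvex along a composition of three optimal maps. Our counterexample borrows two Euclidean ideas: cyclic trajectories [9], and fitting a convex function to a prescribed trajectory [15].

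## 3 Preliminaries

### 3.1 Notation

For square-integrable random vectors, write $\langle U,V\rangle=\mathbb E[U\cdot V]$, $\|U\|^2=\langle U,U\rangle$ and $G(U)=G(\operatorname{Law}U)$. Always $W_2(\operatorname{Law}U,\operatorname{Law}V)\le\|U-V\|$, and the pair $(U,V)$ is *optimal* if equality holds.

After enlarging the probability space, any $U$ has an optimal partner with any prescribed law in $\mathcal P_2$ (gluing, [1, Lemma 5.3.2]). Limits in $W_2$ of optimal couplings are optimal [1, Proposition 7.1.3].

Throughout, $G:\mathcal P_2(\mathbb R^d)\to(-\infty,\infty]$ is proper with a minimizer $\rho^*$, and $\gamma>0$. We set $E_t=G(x_t)-G(\rho^*)$ and $0\cdot\infty=0$. As in [4], proximal problems are assumed to be solved exactly.

### 3.2 Two Notions of Convexity

**Definition 1.** Consider the inequality

$$G((1-\theta)U+\theta V)\le(1-\theta)G(U)+\theta G(V),\qquad \theta\in[0,1]. \tag{2}$$

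We call $G$ *totally convex* if (2) holds for all $U,V$. We call it *convex along generalized geodesics* if (2) holds whenever $(B,U)$ and $(B,V)$ are optimal for some $B$ with a density.

**Remark 2 (The notions differ).** The first is the hypothesis of [4, Remark 4], and the second is [4, Definition 2]. Contrary to that remark, the definition in [1, Section 9.2] requires optimal couplings to the base.

The entropy $\operatorname{Ent}(\rho)=\int\rho\log\rho\in(-\infty,\infty]$ is $W_2$-lower semicontinuous and convex along generalized geodesics [1, Section 9.3]. It violates (2) for $V=-U$.

Moreover, averaging independent copies of $U$ shows that a lower semicontinuous, totally convex $G$ satisfies $G(\delta_{\mathbb EU})\le G(U)$ (cf. [17]). Its domain thus contains Dirac masses, so in Section 4.1 we drop the requirement of [4] that the domain consist of densities.

## 4 Main Results

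The proofs for Sections 4.1, 4.2 and 4.3 are in Appendices A, B and C, respectively.

### 4.1 Accelerated JKO

**The Scheme.** Start from $x_0=z_0$. At step $t$, let $\alpha=\alpha_t\in(0,1]$, take an optimal pair $X\sim x_t$, $Z\sim z_t$, and set

$$Y=(1-\alpha)X+\alpha Z,\qquad y_t=\operatorname{Law}Y, \tag{3}$$

$$x_{t+1}\in\arg\min_\rho\Big\{G(\rho)+\tfrac1{2\gamma}W_2^2(\rho,y_t)\Big\}, \tag{4}$$

$$Z'=Z+\tfrac1\alpha(X'-Y),\qquad z_{t+1}=\operatorname{Law}Z', \tag{5}$$

where $X'\sim x_{t+1}$ is an optimal partner of $Y$. When these couplings are given by maps, this is Algorithm 1 of [4].

**Lemma 3 (Three-point inequality).** *Let $Y\sim y_t$ and $X'\sim x_{t+1}$ be an optimal pair, with $x_{t+1}$ as in (4). If (2) holds for the pair $(X',U)$, then*

$$G(X')+\tfrac1{2\gamma}\|U-X'\|^2\le G(U)+\tfrac1{2\gamma}\|U-Y\|^2 .$$

**Theorem 4 (Accelerated JKO convergence).** *Let $G$ be totally convex. Put $\lambda_{t+1}=\alpha_t^2/\gamma$ and $\Delta_t=\frac{\lambda_t}2W_2^2(z_t,\rho^*)+E_t$.*

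1. *If $\lambda_t(1-\alpha_t)\le\lambda_{t+1}$ for $t\ge1$, then $(\Delta_t/\lambda_t)_{t\ge1}$ is nonincreasing.*
2. *If $\alpha_0=1$, then $\Delta_1/\lambda_1\le\frac12W_2^2(z_0,\rho^*)$.*
3. *For $\alpha_t=3/(t+3)$, the bound (1) holds and $W_2(z_t,\rho^*)\le W_2(z_0,\rho^*)$.*

**Remark 5 (First-order form of the hypothesis).** In the setting of [4], one may assume only the consequence drawn in its Remark 4: that subgradient inequalities hold along arbitrary transport maps. The proof covers this version too. Let

$$\Lambda(U)=G(X')+\tfrac1\gamma\langle Y-X',U-X'\rangle .$$

Minimality in (4) gives $G(U)\ge\Lambda(U)-\frac1{2\gamma}\|U-X'\|^2$. Thus $(Y-X')/\gamma$ is a subgradient, and the hypothesis yields $G\ge\Lambda$. Appendix A then applies with the affine function $\Lambda$ in place of $G$ in (7).

### 4.2 Generalized Geodesics Do Not Suffice

**Theorem 6 (Failure of the rate).** *There is $c>0$ such that, for every $\gamma>0$ and all sufficiently large $N$, some $G$ on $\mathcal P_2(\mathbb R^{N+2})$, minimizer $\rho^*$ and starting point $x_0\ne\rho^*$ have the following properties.*

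1. *$G$ is $W_2$-lower semicontinuous, convex along generalized geodesics, and finite only on densities.*
2. *With $\alpha_t=3/(t+3)$, the first $N$ steps of (3)–(5) are uniquely determined, and all their measures are nondegenerate Gaussians.*
3. $G(x_N)-G(\rho^*)\ge c\,\gamma^{-1}N^{-3/2}\,W_2^2(x_0,\rho^*)$.

Property 1 is Assumption 5 of [4], and property 2 supplies every transport map required there. Property 3 contradicts (1) for large $N$.

### 4.3 Acceleration Along Generalized Geodesics

Keep the JKO step (4), but replace (3) and (5) by $y_0=x_0$ and

$$y_t=\operatorname{Law}\Big(X+\tfrac{t-1}{t+3}(X-X^-)\Big),\qquad t\ge1, \tag{6}$$

where $X^-\sim x_{t-1}$ and $X\sim x_t$ form an optimal pair. In Euclidean space the two recursions coincide.

**Theorem 7 (Convergence with geodesic extrapolation).** *If $G$ is $W_2$-lower semicontinuous and convex along generalized geodesics, then the iterates of (4) and (6) satisfy (1).*

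This includes relative entropy with respect to a log-concave density.

## 5 Conclusion

Under the convexity used in its original proof, the accelerated JKO theorem follows from one three-point inequality. Under convexity along generalized geodesics alone, the rate fails for the original momentum step and holds for (6).

**Limitations and future work.** The objective and dimension in Theorem 6 depend on $N$. We do not determine the exact worst-case rate of (3)–(5), or its asymptotic rate for a fixed objective. The separate Sobolev-space result of [4] is not considered here.

## A Proofs for the Accelerated JKO Scheme

### A.1 Proof of Lemma 3: Three-Point Inequality

Let $\Phi(V)=G(V)+\frac1{2\gamma}\|V-Y\|^2$. This dominates the objective of (4) at $\operatorname{Law}V$, with equality at $X'$. So $X'$ minimizes $\Phi$, and (2) gives, for $0<\theta<1$,

$$\Phi(X')\le\Phi((1-\theta)X'+\theta U)\le(1-\theta)\Phi(X')+\theta\Phi(U)-\tfrac{\theta(1-\theta)}{2\gamma}\|U-X'\|^2 .$$

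Subtract $(1-\theta)\Phi(X')$, divide by $\theta$, let $\theta\to0$, and use $G(X')\le\Phi(X')$. □

### A.2 Proof of Theorem 4: Accelerated JKO Convergence

Let $P\sim\rho^*$ be an optimal partner of $Z$, and take $U=(1-\alpha)X+\alpha P$. By (3) and (5),

$$U-Y=\alpha(P-Z),\qquad U-X'=\alpha(P-Z').$$

Lemma 3 and (2) therefore give

$$G(X')+\tfrac{\alpha^2}{2\gamma}\|P-Z'\|^2\le(1-\alpha)G(X)+\alpha G(P)+\tfrac{\alpha^2}{2\gamma}\|P-Z\|^2. \tag{7}$$

Here $\|P-Z\|=W_2(z_t,\rho^*)$ and $\|P-Z'\|\ge W_2(z_{t+1},\rho^*)$. Subtracting $G(\rho^*)$ and dividing by $\lambda_{t+1}$,

$$\frac{\Delta_{t+1}}{\lambda_{t+1}}\le\frac12W_2^2(z_t,\rho^*)+\frac{1-\alpha_t}{\lambda_{t+1}}E_t. \tag{8}$$

Since $E_t\ge0$, claims 1 and 2 follow. For $\alpha_t=3/(t+3)$ we have $\alpha_0=1$ and $\lambda_t=9/(\gamma(t+2)^2)$, and the coefficient condition is the true inequality $t(t+3)\le(t+2)^2$. Hence $\Delta_t\le\frac{\lambda_t}2W_2^2(z_0,\rho^*)$, which gives claim 3. □

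## B Proof of Theorem 6: Failure of the Rate

Replacing $G$ by $G/\gamma$ reduces the theorem to $\gamma=1$. Put $d=N+2$.

We prescribe a Gaussian trajectory and build $G$ as a maximum of functionals, one for each step. The covariances follow a bounded cycle, although on average the functionals favor a distant dilation. The means move so that the $t$-th functional attains the maximum at $x_t$.

### B.1 Realizing One Gaussian Step

Define

$$R(\rho)=e^{-\operatorname{Ent}(\rho)/d},\qquad M(\rho,\nu)=\max_{U\sim\rho,\ V\sim\nu}\langle U,V\rangle .$$

For centered $\nu$, both are translation invariant in $\rho$ and homogeneous of degree one under dilations. The function $M$ is $W_2$-continuous, and $R$ is upper semicontinuous. Choosing $V$ optimal for the interpolant shows that $M(\cdot,\nu)$ is totally convex.

If $U,V$ have finite entropy and are optimal partners of a common base with a density, then

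$$R(U+V)\ge R(U)+R(V). \tag{9}$$

Indeed, $U/R(U)$ and $V/R(V)$ have entropy zero and remain optimal partners of the base. Their convex combination $(U+V)/(R(U)+R(V))$ therefore has entropy at most zero. By homogeneity, $R$ is concave along generalized geodesics with endpoints of finite entropy (cf. [7] for geodesics).

**Lemma 8 (Realization).** *Let $x=\mathcal N(0,\Sigma)$ and $y=S_\#x$, with symmetric $\Sigma,S\succ0$. Suppose that $p\ge0$ and $A=S-I+p\Sigma^{-1}\succeq0$, and set*

$$H(\rho)=M(\rho,A_\#x)-p\,d\,R(\rho)/R(x).$$

*Then $H(x)=\langle SX-X,X\rangle$ for $X\sim x$. Among measures of finite entropy, $x$ uniquely minimizes $H+\frac12W_2^2(\cdot,y)$.*

*Proof.* The pair $(X,AX)$ is optimal, which gives the value of $H(x)$. Let $U$ be an optimal partner of $Y=SX$ with finite entropy. By (9) and the Gaussian maximum-entropy inequality, for $\tau>0$,

$$R(x)+\tau R(U)\le R(X+\tau U)\le R(x)\Big(\tfrac1d\langle X+\tau U,\Sigma^{-1}(X+\tau U)\rangle\Big)^{1/2}.$$

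Comparing first-order terms at $\tau=0$ gives $d\,R(U)/R(x)\le\langle\Sigma^{-1}X,U\rangle$. Also $M(\operatorname{Law}U,A_\#x)\ge\langle AX,U\rangle$, so $H(U)\ge\langle Y-X,U\rangle$. Consequently

$$H(U)+\tfrac12\|U-Y\|^2\ge H(X)+\tfrac12\|X-Y\|^2+\tfrac12\|U-X\|^2 .\qquad\square$$

### B.2 A Cycle of Covariances

**Lemma 9 (Bounded cycle).** *There is $C$ such that, for all large $N$, there are centered nondegenerate Gaussians $\bar x_0,\dots,\bar x_N,\rho^\circ$ on $\mathbb R^d$, with second moments at most $C$, satisfying the following. Generate $\bar y_t,\bar z_t$ by (3) and (5) from $\bar z_0=\bar x_0$, using the prescribed $\bar x_t$ in place of (4). These are nondegenerate Gaussians, and each pair $(\bar x_t,\bar y_{t-1})$ has a functional $H_t$ as in Lemma 8 such that, with $c_t=H_t(\rho^\circ)$,*

$$|H_t(\bar x_j)|\le C,\qquad |c_t|\le C,\qquad\sum_{t\in J}\big(c_t+\tfrac17\big)\le C$$

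*for all $t,j$ and every interval $J\subset\{1,\dots,N\}$.*

*Proof.* **Step 1 (a planar cycle).** In the table below, $w^k=\pm(q^k-q^{k-1})$ and $\eta^k=q^{k-1}+w^{k-1}$. The minus sign occurs only at $k=3$, where optimal recoupling will reverse the momentum.

| $k$ | $q^k$ | $w^k$ | $\eta^k$ | $\eta^k_1-q^k_1$ |
|---|---|---|---|---|
| 0 | $(7,-8)$ | $(0,0)$ | | |
| 1 | $(9,0)$ | $(2,8)$ | $(7,-8)$ | $-2$ |
| 2 | $(10,8)$ | $(1,8)$ | $(11,8)$ | $1$ |
| 3 | $(11,4)$ | $(-1,4)$ | $(11,16)$ | $0$ |
| 4 | $(6,8)$ | $(-5,4)$ | $(10,8)$ | $4$ |
| 5 | $(7,0)$ | $(1,-8)$ | $(1,12)$ | $-6$ |
| 6 | $(7,-8)$ | $(0,-8)$ | $(8,-8)$ | $1$ |
| 7 | $(7,-8)$ | $(0,0)$ | $(7,-16)$ | $0$ |

The last column sums to $-2$. We also have:

- $q^k\cdot w^k>0$ for $1\le k\le6$;
- $q^k\cdot\eta^k>0$ for $1\le k\le7$;
- $q^k\cdot(\eta^k-q^k)>0$ for $k=2,3,4,6,7$.

**Step 2 (the Gaussians).** Let $s\in(0,1)$ be small. Take independent standard Gaussians $g,g'\in\mathbb R$ and $g''\in\mathbb R^N$. For $q\in\mathbb R^2$ with $q_1>0$, put

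$$\mu(q)=\operatorname{Law}\big(q_1g,\ q_2g+sq_1g',\ q_1g''/N\big),\qquad\rho^\circ=\mu((1,0)).$$

Computing the determinant gives $R(\mu(q))=q_1R(\rho^\circ)$.

For $t\le t_0=\lceil1/s\rceil$, let $\bar x_t=\mu(q^0)$ and $p=0$. Then $\bar y_t=\bar z_t=\bar x_t$ and $H_t=0$. For $t=t_0+7j+k$ with $j\ge0$ and $1\le k\le7$, let $\bar x_t=\mu(r_tq^k)$, where $r_t\in[1,1+s]$ is chosen as follows. Write $X,Z,Y,X',Z'$ for the variables of the step producing $\bar x_t$, and $\alpha=\alpha_{t-1}\le3s$.

- For $k\le6$, we have $\alpha Z'=X'-(1-\alpha)X=(r_tT-(1-\alpha)T')Y$, with $T,T'\succ0$ independent of $r_t$. The determinant is a nonzero polynomial in $r_t$. Avoid its roots, so that $\bar z_t$ is nondegenerate.
- For $k=7$, take $r_t=r_{t-1}$. Since $(Y,X)$ is optimal, $X'=X$, and hence $Z'=X$.

Thus each cycle starts with $\bar z=\bar x$. Each $Y$ is a positive definite linear image of $X$, so is nondegenerate. All covariances split into a planar block and a multiple of $I_N$, and the two blocks evolve separately.

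**Step 3 (the planar limit).** Put $V=\alpha Z$. We claim that at position $k$ of a cycle, the joint covariance of the planar parts of $(X,V,Y,X')$ converges as $s\to0$ to that of

$$(q^{k-1}g,\ w^{k-1}g,\ \eta^kg,\ q^kg). \tag{10}$$

If $a\cdot b>0$, the only optimal coupling of $\operatorname{Law}(ag)$ and $\operatorname{Law}(bg)$ is $(ag,bg)$, by Cauchy–Schwarz. By stability, optimal couplings whose marginals approach these laws converge to it.

Now induct on $k$. At $k=1$, $V=\alpha X\to0$. Given the limit of $(X,V)$, that of $Y=(1-\alpha)X+V$ follows, and $q^k\cdot\eta^k>0$ determines the joint limit with $X'$. The next $V$ has the law of

$$\frac{\alpha_t}{\alpha_{t-1}}\big(X'-(1-\alpha)X\big),$$

which tends to $\operatorname{Law}(w^kg)$. For $k\le6$, the inequality $q^k\cdot w^k>0$ determines its limiting coupling with the next $X$.

This proves (10) along any sequence of choices with $s\to0$. The convergence is therefore uniform in the cycle, the factors $r_t$ and $N$.

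**Step 4 (choice of $p$).** Write $q=r_tq^k$ and $Y=SX'$, and let $\Sigma$ be the covariance of $X'$.

For $k=1,5$, take $p=q_1^2$. Since $q_2=0$, we have $p\Sigma^{-1}\succeq I$, so $A\succeq0$.

For the other $k$, take $p=s^{3/2}$. The last $N$ coordinates give a positive block of $A$ once $N$ is large. In the planar block,

$$\Sigma^{-1}q=(1/q_1,0),\qquad(\Sigma^{-1})_{22}=(sq_1)^{-2},\qquad Sq=\mathbb E[X'_1Y]/q_1\to\eta^k.$$

Hence $q\cdot Aq\to q^k\cdot(\eta^k-q^k)>0$, the entry $(Aq)_2$ stays bounded, and $A_{22}\to\infty$. Evaluating the quadratic form in the basis $q,(0,1)$ shows that this block is positive definite for small $s$.

**Step 5 (values of $H_t$).** In each of the last $N$ coordinates, $Y$ has standard deviation $h/N$. The formulas for $Y$ and $V$ give $h\le44$, since $q_1\le22$ throughout. For bounded $q'$, these coordinates contribute

$$N\cdot\frac{q_1'}N\Big(\frac{h-q_1}N+\frac{pN}{q_1}\Big)=\frac{Npq_1'}{q_1}+O(1/N)$$

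to $M(\mu(q'),A_\#\bar x_t)$. Writing $M_{\rm pl}$ for the planar contribution,

$$H_t(\mu(q'))=M_{\rm pl}(\mu(q'),A_\#\bar x_t)-2p\,q_1'/q_1+O(1/N). \tag{11}$$

For $k\ne1,5$, the planar part of $p\Sigma^{-1}X'$ has norm $O(s^{1/2})$. So the planar part of $AX'$ tends in $W_2$ to $\operatorname{Law}((\eta^k-q^k)g)$, and (11) gives

$$c_t=|\eta_1^k-q_1^k|+o(1)+O(1/N).$$

For $k=1,5$, the measure $\bar x_t$ is $\rho^\circ$ dilated by $q_1$. Homogeneity and Lemma 8 give

$$c_t=\langle Y-X',X'\rangle/q_1=\eta_1^k-q_1^k+o(1)+O(1/N).$$

In both cases the main term is the last column of the table.

Fix $s$ so small that, for all large $N$, every complete cycle has $\sum c_t\le-1$. With $s$ fixed, (11) bounds $|H_t(\bar x_j)|$ and $|c_t|$ independently of $t,j,N$. Any interval consists of complete cycles and at most $t_0+12$ other indices, which gives the last bound. □

### B.3 The Means

All constants below are independent of $N$, except $K$. Put $\beta_1=0$ and $\beta_t=(t-2)/(t+2)$ for $t\ge2$. If the iterates have means $m_0=0$ and $m_t=v_1+\dots+v_t$, then (3) and (5) show that $y_{t-1}$ has mean

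$$m_{t-1}+\beta_tv_{t-1}=m_t-F_t,\qquad F_t:=v_t-\beta_tv_{t-1},\quad v_0:=0. \tag{12}$$

We choose $v_t=(u_t,0,Ln_t)\in\mathbb R\times\mathbb R\times\mathbb R^N$, with a constant $L$ fixed below.

Let $u_0=0$ and $u_t=\max\{0,u_{t-1}+c_t+\frac17\}$. Each $u_t$ is a sum of $c_i+\frac17$ over a possibly empty interval, so $0\le u_t\le C$. The first coordinate $f_t$ of $F_t$ therefore satisfies

$$|f_t|\le C,\qquad f_t\ge u_t-u_{t-1}\ge c_t+\tfrac17. \tag{13}$$

In the standard basis of $\mathbb R^N$, let $n_0=0$, $n_1=5e_1$, and

$$n_t=3\sqrt2\,e_1+2(e_2+\dots+e_{t-1})+e_t\qquad(t\ge2).$$

For $i,j\ge2$ we have $n_i\cdot n_j=4(\min\{i,j\}+3)-\mathbf 1_{i=j}$. Thus, for $i\ge2$,

$$(n_t-\beta_tn_{t-1})\cdot n_i=\begin{cases}15\sqrt2,&t=1,\\20,&2\le t<i,\\19,&t=i,\\ \frac{16(i+3)}{t+2}+\beta_t\mathbf 1_{t=i+1},&t>i.\end{cases}$$

This is at least $20$ for $t<i$ and at most $19$ for $t\ge i$.

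Set $b_t=-\frac{39}2L^2t$ and $\ell_t(m)=b_t-F_t\cdot(m-m_t)$. For distinct $t,j\in\{1,\dots,N\}$,

$$\ell_t(m_j)-b_j=\begin{cases}\sum_{i=t+1}^j\big(\frac{39}2L^2-F_t\cdot v_i\big),&j>t,\\[2pt]\sum_{i=j+1}^t\big(F_t\cdot v_i-\frac{39}2L^2\big),&j<t.\end{cases}$$

Every summand is at most $C^2-L^2/2$. Taking $L^2=2C^2+4C$ gives

$$\ell_j(m_j)=b_j,\qquad\ell_t(m_j)\le b_j-2C\quad(t\ne j). \tag{14}$$

Finally, $|v_t|=O(\sqrt N)$, so $|m_N|=O(N^{3/2})$.

### B.4 The Objective

Let $x_t$ be $\bar x_t$ translated by $m_t$, and put $G_t(\rho)=\ell_t(\operatorname{mean}\rho)+H_t(\rho)$. By (14) and Lemma 9,

$$G_t(x_j)\le b_j-C\le G_j(x_j)\qquad(t\ne j,\ j\ge1). \tag{15}$$

Let $D=N^{3/2}$. Define $\rho^*$ by dilating $\rho^\circ$ by $D$ and translating it to have mean $m_N+(D,0,\dots,0)$. By (13) and (14),

$$G_t(\rho^*)=\ell_t(m_N)+D(c_t-f_t)\le b_N-D/7 .$$

Choose $K$ so that $\operatorname{Ent}-K\le b_N-D/7$ at $\rho^*,x_0,\dots,x_N$, and define

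$$G=\max\{\,b_N-D/7,\ \operatorname{Ent}-K,\ G_1,\dots,G_N\}.$$

This functional is lower semicontinuous and finite exactly on the measures of finite entropy. Between such measures, each entry is convex along generalized geodesics, by Section B.1. This proves property 1. The measure $\rho^*$ attains the minimum value $b_N-D/7$.

For $D\ge7C$, (15) gives $G(x_t)=G_t(x_t)$ for $1\le t\le N$. Suppose the algorithm has produced $x_0,\dots,x_{t-1}$. Optimal couplings are preserved by translations, so by (12), $y_{t-1}$ is $\bar y_{t-1}$ translated by $m_t-F_t$.

The squared Wasserstein distance is the squared distance between the means plus that between the centered measures. The mean part of $G_t+\frac12W_2^2(\cdot,y_{t-1})$ is

$$\ell_t(m)+\tfrac12|m-m_t+F_t|^2,$$

which is uniquely minimized at $m_t$. By Lemma 8, the centered part is uniquely minimized at $\bar x_t$ among measures of finite entropy. Since $G\ge G_t$ with equality at $x_t$, the unique solution of (4) is $x_t$. Induction proves property 2.

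Finally,

$$G(x_N)-G(\rho^*)\ge D/7-C,\qquad 0<W_2(x_0,\rho^*)=O(D).$$

As $D=N^{3/2}$, property 3 follows. □

## C Proof of Theorem 7: Geodesic Extrapolation

**Step 1 (the proximal inequality).** For every $\mu$ with $G(\mu)<\infty$,

$$2\gamma\big(G(x_{t+1})-G(\mu)\big)\le W_2^2(y_t,\mu)-W_2^2(x_{t+1},\mu). \tag{16}$$

This is the standard discrete variational inequality [1, Theorem 4.1.2]. To derive it, approximate $y_t$ in $W_2$ by densities, and couple each optimally to $x_{t+1}$ and $\mu$. A subsequence of the joint laws converges in $W_2$ to that of a triple $(Y,X',U)$ with $(Y,X')$ and $(Y,U)$ optimal. Lower semicontinuity preserves (2) for $(X',U)$, so Lemma 3 gives (16).

**Step 2 (extrapolation).** Set $x_{-1}=x_0$, $a_t=W_2^2(x_t,\rho^*)$ and $\delta_t=W_2^2(x_t,x_{t-1})$. Take $(X^-,X)$ as in (6), and let $P\sim\rho^*$ be an optimal partner of $X$. For $\kappa\ge0$,

$$\begin{aligned}\|X+\kappa(X-X^-)-P\|^2&=(1+\kappa)a_t-\kappa\|X^--P\|^2+\kappa(1+\kappa)\delta_t\\&\le(1+\kappa)a_t-\kappa a_{t-1}+\kappa(1+\kappa)\delta_t=:Q_t(\kappa).\end{aligned}$$

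In particular $Q_t(\kappa)\ge0$.

Let $\kappa_0=0$ and $\kappa_{t+1}=t/3$. With $\alpha=3/(t+3)$, the coefficient in (6) is $\beta=\alpha\kappa_t$. Hence $W_2^2(y_t,\rho^*)\le Q_t(\beta)$ and $W_2^2(y_t,x_t)\le\beta^2\delta_t$.

**Step 3 (summation).** Add (16) at $\mu=x_t$ and at $\mu=\rho^*$, with weights $1-\alpha$ and $\alpha$:

$$2\gamma\big(E_{t+1}-(1-\alpha)E_t\big)\le(1-\alpha)(\beta^2\delta_t-\delta_{t+1})+\alpha\big(Q_t(\beta)-a_{t+1}\big).$$

The right side equals $\alpha^2\big(Q_t(\kappa_t)-Q_{t+1}(\kappa_{t+1})\big)$, because

$$\begin{aligned}\alpha^2Q_t(\kappa_t)&=\alpha(\alpha+\beta)a_t-\alpha\beta a_{t-1}+\beta(\alpha+\beta)\delta_t,\\ \alpha^2Q_{t+1}(\kappa_{t+1})&=\alpha a_{t+1}-\alpha(1-\alpha)a_t+(1-\alpha)\delta_{t+1}.\end{aligned}$$

This is (8) with the nonnegative quantity $Q_t(\kappa_t)$ in place of $W_2^2(z_t,\rho^*)$. Since $Q_0(0)=W_2^2(x_0,\rho^*)$, the last paragraph of Appendix A.2 gives (1). □
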